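# How Long Must a Proof of Data Attribution Be?

Claude

*Autonomous unpublished manuscript*

## Abstract

Karchmer, Pawelczyk and Neel showed that a Verifier who can challenge an untrusted Prover needs only $O(1/\varepsilon^2)$ retrainings to check that data attributions are $\varepsilon$-optimal. We ask what happens when the Prover publishes a proof once and takes no questions. What should it publish, and how many retrainings does a longer proof save?

Consider a large dataset of $N$ points and a Verifier who trains its models in parallel. We prove that the optimal number of retrainings with an $N^{k+1}$-bit proof is
$$\Theta\!\left(\frac1\varepsilon\Big(1+\frac{\log(1/\varepsilon)}{k}\Big)^{2}\right),$$
uniformly in $k\ge1$. An optimal proof lists the interaction scores of all groups of at most $k$ training points. In particular, the attributions alone can be checked with $O(\log^2(1/\varepsilon)/\varepsilon)$ retrainings. For adaptive Verifiers we prove the same lower bound without the square. Hence $N^{\Theta(\log(1/\varepsilon))}$ bits are necessary and sufficient to reach cost $O(1/\varepsilon)$, whether or not the Verifier is adaptive.

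## 1 Introduction

Predictive data attribution fits a linear function to the map $f$ that sends a training subset to the behavior of the model trained on it (Ilyas et al., 2022). The fit requires many training runs, so most people who rely on the scores cannot recompute them. Karchmer, Pawelczyk and Neel (2025) treat this as a problem of PAC verification (Goldwasser et al., 2021). Their Verifier sends fresh training jobs to the Prover and secretly repeats some of them.

In their data pricing application, however, every contributor is a potential Verifier, and each one would order new training jobs. A model developer would prefer to post a single document that anyone can check later. This leads to our question:

> *What should be published together with the attributions, and how does the cost of checking them depend on the length of that document?*

**The Answer, in Brief.** Call a Verifier *parallel* if it chooses all of its training subsets before seeing any training outcome. Both Verifiers of Karchmer et al. are parallel. With $\Lambda=1+\ln(1/\varepsilon)/k$, the numbers of retrainings are as follows.

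| Published proof | Parallel Verifier | Adaptive Verifier |
|---|---|---|
| The attributions alone, or any fixed polynomial length | $\Theta(\log^2(1/\varepsilon)/\varepsilon)$ | $\Omega(\log(1/\varepsilon)/\varepsilon)$ |
| $N^{k+1}$ bits | $\Theta(\Lambda^2/\varepsilon)$ | $\Omega(\Lambda/\varepsilon)$ |
| From $N^{\ln(1/\varepsilon)}$ up to $2^{cN}$ bits | $\Theta(1/\varepsilon)$ | $\Theta(1/\varepsilon)$ |

**Verification by Residual Estimation.** The non-interactive protocol of Karchmer et al. costs $O(1/\varepsilon^3)$. It estimates the error of the best linear fit with the algorithm of Saunshi et al. (2022). For the uniform distribution, Bogdanov and Taschin (2025) estimate that error with $O(\log^3(1/\varepsilon)/\varepsilon^2)$ queries, which is optimal up to the logarithms. Our Verifier gets below $1/\varepsilon^2$ because it never estimates the residual. It evaluates a smoothed version of the Prover's error at random points.

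**Other Proof Systems for Learning.** Gur et al. (2024) verify Boolean classifiers from $O(1/\varepsilon)$ examples, using interaction and an unbounded Prover. Ngo and Kim (2026) introduce published certificates for statistical query algorithms. Applied directly to the $N$ attribution scores, their Verifier's cost grows with $N$. Our model is the attribution analogue of the non-interactive proofs of proximity of Gur and Rothblum (2018).

### 1.1 Our Contributions

**Conceptual contribution.** Interaction scores are useful even to someone who only wants individual scores. Interactions among training points can imitate an error in the linear term. Once the low-order interactions are declared, the remaining ones are cheaper to filter out. The declared interactions need not be trusted.

**Technical contributions.** Our protocol uses a signed mixture of noise operators. This device goes back to Pisier's (1980) bound on the Rademacher projection, and Bogdanov and Taschin also use it. We show that leaving the first $k$ levels uncancelled reduces the mass of the mixture to $O(\Lambda)$.

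**Main technical contribution.** We prove that no other proof of comparable length does better for parallel Verifiers. The difficulty is that a proof may describe $f$ in great detail near polynomially many subsets. We construct an attribution error that avoids all of these regions and can still be imitated by the undeclared interactions.

**Limitations.** For adaptive Verifiers, we only place the overhead above $1/\varepsilon$ between $\Lambda$ and $\Lambda^2$. The lower bounds require $N$ to be large in terms of $\varepsilon$ and $k$, and we do not optimize this threshold. They do not cover interactive or computationally sound proofs.

## 2 Formal Framework for Published Proofs and Main Theorem

Fix a subsampling rate $p\in(0,1)$. Under $\mathcal B_p$, the coordinates of $x\in\{\pm1\}^N$ independently equal $1$ with probability $p$. The model output function is an arbitrary $f:\{\pm1\}^N\to[-1,1]$, and each evaluation costs one retraining.

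Write $f^{\le k}$ for the projection of $f$ in $L^2(\mathcal B_p)$ onto polynomials of degree at most $k$. An attribution is an affine function $a$, including an intercept as in Saunshi et al. Its excess mean squared error is
$$\mathrm{err}(a)=\|f-a\|^2-\|f-f^{\le1}\|^2=\|a-f^{\le1}\|^2 .$$

### 2.1 The Guarantees

**Definition 1.** An *$(\varepsilon,\ell)$-Verifier of cost $m$* is a randomized algorithm that reads a string $\pi$ of at most $\ell$ bits and evaluates $f$ at most $m$ times. It then aborts or outputs an attribution. For every $f$ we require:

- **Completeness.** For some $\pi$, it outputs an attribution with $\mathrm{err}\le\varepsilon$ with probability at least $2/3$.
- **Soundness.** For every $\pi$, it outputs an attribution with $\mathrm{err}>\varepsilon$ with probability at most $1/3$.

It is *parallel* if its queries depend only on $\pi$ and its coins.

### 2.2 Main Theorem

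**Theorem 1.** There are $c,C,\varepsilon_0>0$, depending only on $p$, such that the following holds. Let $\varepsilon\le\varepsilon_0$, let $k\ge1$ be an integer, put $\Lambda=1+\ln(1/\varepsilon)/k$, and let $N\ge N_0(p,\varepsilon,k)$.

- **(a)** Algorithm 1 is a parallel $(\varepsilon,N^{k+1})$-Verifier of cost at most $C\Lambda^2/\varepsilon$.
- **(b)** Every parallel $(\varepsilon,N^{k+1})$-Verifier has cost at least $c\Lambda^2/\varepsilon$.
- **(c)** Every $(\varepsilon,N^{k+1})$-Verifier has cost at least $c\Lambda/\varepsilon$.
- **(d)** If $\ell\le\max(p,1-p)^{-N}/N$, every $(\varepsilon,\ell)$-Verifier has cost at least $c/\varepsilon$.

**Many Outputs and High Confidence.** The subsets used by Algorithm 1 depend on neither $f$ nor $\pi$. The same trained models can therefore check proofs for $Z$ different output functions. A majority vote over $O(\log(Z/\delta))$ repetitions gives overall confidence $1-\delta$.

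## 3 A Non-Interactive Protocol from Interaction Scores

The Verifier generates subsets by thresholding Gaussians. For $\gamma\sim\mathcal N(0,I_N)$, set $x(\gamma)_i=1$ when $\gamma_i$ is in its upper tail of probability $p$, and $x(\gamma)_i=-1$ otherwise. For a function $h$ on the cube, write $\tilde h(\gamma)=h(x(\gamma))$. Let $\alpha\in(0,1]$ be the correlation of $\gamma_1$ and $x(\gamma)_1$, which depends only on $p$.

The noise operator $U_\rho\tilde h(z)=\mathbb E_\gamma\,\tilde h(\rho z+\sqrt{1-\rho^2}\,\gamma)$ multiplies Hermite level $j$ by $\rho^j$.

**Lemma 1 (Filter).** Let $1\le k\le K$ be integers and let $r=k/(4eK)$. There is a signed measure $w$ on $[-\frac12,\frac12]$ of total variation $B\le4/r$ whose moments $w_j=\int\rho^j\,dw$ satisfy
$$w_0=1,\qquad w_j=r^{j-1}\ \ (1\le j\le k),\qquad w_j=0\ \ (k<j\le K).$$

Take $K=k+\lceil\ln(1/\varepsilon)\rceil$, so that $B\le32e\Lambda$, and put $T=\int U_\rho\,dw(\rho)$. One retraining gives an unbiased estimate of $T\tilde f(z)$ that is bounded by $B$. To obtain it, draw $\rho\sim|w|/B$, evaluate $\tilde f(\rho z+\sqrt{1-\rho^2}\,\gamma)$, and multiply by $B$ and the sign of $w$ at $\rho$. For a published polynomial $P$, computing $T\tilde P(z)$ needs no retraining.

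**Algorithm 1.** Let $\tau=\alpha\sqrt\varepsilon/25$ and $\tau_i=2^i\tau$. Let $i_*$ be the least integer with $(4/3)^{i_*}\ge3/\tau^2$.

- **Prover.** Publish a polynomial $P$ of degree at most $k$ with $\|P-f^{\le k}\|\le\tau/50$.
- **Verifier.**
  1. Abort unless the proof encodes a polynomial $P$ of degree at most $k$ with $\|P\|\le2$.
  2. For each scale $i=0,\dots,i_*$, draw $3^{i+1}$ independent centers $z\sim\mathcal N(0,I_N)$. At each center, estimate $T\tilde f(z)$ to within $\tau_i/2$, with failure probability at most $6^{-i}/100$.
  3. Abort if an estimate at some scale $i$ differs from $T\tilde P(z)$ by more than $\tau_i$. Otherwise output $P^{\le1}$.

Several scales are needed because false interaction scores can push the discrepancy onto rare centers. The division of work among scales follows an idea of Levin (1987). Appendix B gives the analysis.

## 4 Optimality of the Protocol

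The hard instances are random functions with only high-order interactions. Given a query budget $m$, put $J=4k+16$ and define
$$u(x)=\frac{x-(2p-1)\mathbf 1}{2\sqrt N},\qquad \Psi(x)=\bigoplus_{j=J}^{J+m}2^{-j/2}u(x)^{\otimes j},$$
$$Y(x)=\langle G,\Psi(x)\rangle+W(x).\tag{1}$$
All entries of $G$ and all values $W(x)$ are independent standard Gaussians. We take $f=\operatorname{sign}Y$, whose optimal attribution is nearly zero.

### 4.1 Proof Sketch of the Lower Bound

**Removing the proof.** We replace the $N^{k+1}$-bit proof by knowledge of $Y$ on a set $X$ of at most $N^{k+2}$ subsets. This adapts presampling (Unruh, 2007) and the repeated-game method (Chung et al., 2020) to a Gaussian process.

**Planting an error.** A random linear function would be visible near $X$. We instead add a random linear function of $z(x)$, the projection of $u(x)$ onto the vectors nearly orthogonal to $u(X)$. On typical subsets $z(x)=u(x)$, so the optimal attribution changes.

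**Hiding the error.** The queries determine a Fisher information matrix $A$ for the planted vector. High-order interactions can imitate a linear function on any low-dimensional subspace, and this forces $\|A\|_F=O(m/\Lambda^2)$. Detection requires $\varepsilon\|A\|_F=\Omega(1)$ for parallel queries, and $\varepsilon\sqrt{m\|A\|_F}=\Omega(1)$ for adaptive ones. Appendix C gives the full proof.

## A Preliminaries

We write $|\cdot|$ for the Euclidean norm and put $L=\ln(1/\varepsilon)$.

### A.1 From the Cube to Gaussian Space

Let $\phi_i$ be $x_i$ normalized to mean zero and variance one. The products $\phi_S=\prod_{i\in S}\phi_i$ form an orthonormal basis of $L^2(\mathcal B_p)$.

The map $h\mapsto\tilde h$ preserves norms, and each Hermite term of $\tilde\phi_S$ involves exactly the variables in $S$. This has two consequences.

- If $h^{\le k}=0$, then $\tilde h$ has no Hermite terms of degree at most $k$.
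- The affine Hermite part of $\tilde h$ is $\hat h_\emptyset+\alpha\sum_i\hat h_{\{i\}}\gamma_i$, whose norm is at least $\alpha\|h^{\le1}\|$.

### A.2 Polynomial Estimates

Let $q(t)=\sum_{j\le K}b_jt^j$ be bounded by $1$ on $[-1,1]$. Bernstein's classical growth lemma states that $|q(\zeta)|\le\max_\pm|\zeta\pm\sqrt{\zeta^2-1}|^K$ for complex $\zeta$. This is at most $e^{K|\zeta|}$. Cauchy's estimate at radius $j/K$ and Parseval's identity on the unit circle give
$$|b_j|\le(eK/j)^j\quad(j\ge1),\qquad\sum_jb_j^2\le e^{2K}.\tag{2}$$

*Proof of Lemma 1.* Let $q=\sum_{j\le K}b_jt^j$ be bounded by $1$ on $[-\frac12,\frac12]$. Rescaling (2) gives $|b_j|r^j\le(2eKr/j)^j\le2^{-j}$ for $j>k$. Hence
$$\Big|\sum_{j=1}^kb_jr^j\Big|\le|q(r)|+|q(0)|+1\le3 .$$
The functional $q\mapsto b_0+\sum_{j=1}^kb_jr^{j-1}$ therefore has norm at most $4/r$. The Hahn–Banach and Riesz theorems represent it by the required measure. ∎

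The lower bound uses a complementary approximation of Müntz type.

**Lemma 2.** For $J\ge2$ and odd $\nu\ge1$, there is an odd polynomial $\psi(t)=t-\sum_{j=J}^{\nu J}b_jt^j$ with $|\psi|\le3/\nu$ on $[-1,1]$ and $\sum_j b_j^2\le9e^{2\nu J}$.

*Proof.* The function $q(t)=\sin(\nu\arcsin t)$ is an odd polynomial of degree $\nu$, bounded by $1$ on $[-1,1]$. Its inverse near zero is the odd function $S(y)=\sin(\nu^{-1}\arcsin y)$.

The Taylor coefficients of $\arcsin$ are nonnegative and sum to $\pi/2$. Those of $S$ therefore have absolute sum at most $\sinh(\pi/(2\nu))\le3/\nu$.

Let $S_{<J}$ consist of the terms of $S$ of degree below $J$, and put $\psi=S_{<J}\circ q$. Then $\psi(t)=t+O(t^J)$ and $|\psi|\le3/\nu$ on $[-1,1]$. The coefficient bound follows from (2). ∎

## B Proof of Main Theorem: The Protocol

Put $q=T(\tilde f-\tilde P)$. For $j>K$ and $\varepsilon_0$ small enough,
$$|w_j|\le B2^{-K}\le32e(1+L)\,\varepsilon^{\ln2}\le\tau/50.$$
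So all multipliers of $T$ have absolute value at most $1$, and $\|q\|\le3$ whenever Step 1 passes. All estimates in Step 2 are accurate except with probability $\sum_i3^{i+1}6^{-i}/100\le0.06$.

### B.1 Completeness

Write $f-P=(f^{\le k}-P)+(f-f^{\le k})$. The lift of the second term lives on Hermite levels above $k$, where $|w_j|\le\tau/50$. An honest $P$ therefore gives $\|q\|\le\tau/25$.

By Chebyshev's inequality, the probability that some center has $|q(z)|>\tau_i/2$ is at most
$$\sum_{i\ge0}3^{i+1}\frac{4\|q\|^2}{4^i\tau^2}\le\frac{48}{625}.$$
The Verifier thus outputs $P^{\le1}$ with probability above $0.8$, and $\mathrm{err}(P^{\le1})\le(\tau/50)^2\le\varepsilon$.

### B.2 Soundness

Suppose Step 1 passes and $\mathrm{err}(P^{\le1})>\varepsilon$. Let $q_1$ be the affine Hermite part of $q$. Since $w_0=w_1=1$, Section A.1 gives $\|q_1\|>25\tau$.

The variable $q_1$ is Gaussian, so $\|q_1\|_4\le3^{1/4}\|q_1\|$. Hölder's inequality applied to $\|q_1\|^2=\mathbb E[qq_1]$ now yields
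$$25\tau<3^{1/4}\|q\|_{4/3}.\tag{3}$$

We claim that $\Pr[|q|>2\tau_i]>3^{-i}$ for some $i\ge0$. If not, then
$$\mathbb E|q|^{4/3}\le(2\tau)^{4/3}\Big(1+\sum_{i\ge0}2^{4(i+1)/3}\,3^{-i}\Big)\le17(2\tau)^{4/3}.$$
This makes the right side of (3) less than $23\tau$, a contradiction.

The scale in the claim is at most $i_*$, because for larger $i$ Chebyshev's inequality gives $\Pr[|q|>2\tau_i]\le9/(4^{i+1}\tau^2)\le3^{-i}$. Except with probability $e^{-3}$, one of the $3^{i+1}$ centers at this scale has $|q(z)|>2\tau_i$. An accurate estimate there causes an abort. So the Verifier aborts with probability above $0.8$.

### B.3 Efficiency

If $\tau_i\ge2B$, the estimate $0$ is accurate enough and costs nothing. Otherwise, Hoeffding's inequality shows that $O((i+1)B^2/\tau_i^2)$ retrainings per center suffice. The total is
$$O(B^2/\tau^2)\sum_{i\ge0}(i+1)(3/4)^i=O(\Lambda^2/\varepsilon).$$

The polynomial has $D\le(N+1)^k$ coefficients. Rounding them to precision $\tau/(100\sqrt D)$ takes $O(D\log(D/\varepsilon))\le N^{k+1}$ bits for large $N$. This proves part (a). ∎

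The honest Prover needs $O(D/\varepsilon)$ retrainings, since empirical coefficients from $n$ random subsets have expected total squared error at most $D/n$.

## C Proof of Main Theorem: The Lower Bounds

Suppose an $(\varepsilon,N^{k+1})$-Verifier has cost at most $m$, where $m=\lfloor c\Lambda^2/\varepsilon\rfloor$ in case (b) and $m=\lfloor c\Lambda/\varepsilon\rfloor$ in case (c). Put
$$s=p(1-p),\qquad\theta=49\varepsilon/s.$$
We choose $c$ small in terms of $p$. We then choose $\varepsilon_0$ so that $\theta\le1$ and $\ln m\ge L/2$.

Below, $o(1)$ refers to $N\to\infty$ with $p,\varepsilon,k$ fixed, uniformly in all other choices. The constants $C_1,\dots,C_4$ are absolute.

In (1), $|u(x)|\le1$. Under $\mathcal B_p$, the coordinates of $u(x)$ are independent and centered, with variance $s/N$. For a fixed $v$ with $|v|\le1$, Hoeffding's inequality gives
$$\Pr_x[|\langle u(x),v\rangle|>t]\le2e^{-2Nt^2}.\tag{4}$$
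The covariance of $Y$ is $\xi(\langle u(x),u(x')\rangle)+\mathbf 1_{x=x'}$, where $\xi(t)=\sum_{j=J}^{J+m}2^{-j}t^j$. On $[-1,1]$ we have $|\xi(t)|\le|t|^J/2$.

Say that a run *accepts* if it outputs an attribution of norm at most $2\sqrt\varepsilon$. Definition 1 implies:

- If $\|f^{\le1}\|\le\sqrt\varepsilon$, some proof is accepted with probability at least $2/3$.
- If $\|f^{\le1}\|>3\sqrt\varepsilon$, every proof is accepted with probability at most $1/3$.

**Proposition 1.** Let $N$ be large. Fix a proof $\pi$, a set $X\subseteq\{\pm1\}^N$ with $|X|\le N^{k+2}$, and values $y_X\in[-N,N]^X$. Let $Y_0$ be $Y$ conditioned on $Y|_X=y_X$. Then the Verifier accepts $\operatorname{sign}Y_0$ with probability at most $1/2$, over $Y_0$ and its coins.

Sections C.1–C.4 prove the proposition, and Section C.5 deduces the theorem.

We may give the Verifier the real values of the process, along with $X$ and $y_X$. We may also assume that it queries exactly $m$ distinct points outside $X$.

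Outside $X$, the process $Y_0$ still has the form (1) with independent standard noise $W$. The vector $G$ is now Gaussian with some mean and with covariance $Q$, where
$$Q^{-1}=I+\sum_{x\in X}\Psi(x)\Psi(x)^\top.$$

### C.1 Supporting Lemma: Planting an Attribution Error

For $\beta>0$, define the closed symmetric convex set
$$\mathcal C_\beta=\{z:|\langle z,u(x')\rangle|\le\beta\text{ for all }x'\in X\}.$$
Let $z=z_\beta(x)$ be the point of $\mathcal C_\beta$ nearest to $u=u(x)$, and put $\eta_\beta(x)=\langle z,u-z\rangle$. The optimality condition for projections, together with symmetry, gives
$$|\langle z',u-z\rangle|\le\eta_\beta(x)\qquad\text{for all }z'\in\mathcal C_\beta.\tag{5}$$
In particular $\eta_\beta\ge0$. Since $|u|^2=|z|^2+2\eta_\beta+|u-z|^2$, we also have $|z|\le1$ and $\eta_\beta\le1$.

We choose $\beta$ so that $\eta_\beta$ is small at the Verifier's queries. The point $(1+\eta_\beta)z$ lies in $\mathcal C_{2\beta}$, so
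$$\operatorname{dist}(u,\mathcal C_{2\beta})^2\le|u-z-\eta_\beta z|^2\le\operatorname{dist}(u,\mathcal C_\beta)^2-\eta_\beta^2 .$$
Sum over the $\Omega(\log N)$ powers of two in $[N^{-1/3},N^{-1/4}]$. The sum telescopes, so $\sum_\beta\eta_\beta(x)^2\le1$ for every $x$.

The queries $x_1,\dots,x_m$ made on $Y_0$ do not depend on $\beta$. Hence one of these values of $\beta$ satisfies $\mathbb E\sum_t\eta_\beta(x_t)^2=O(m/\log N)$. Fix it, and drop the subscript from $z$ and $\eta$.

Call $x$ *regular* if $\eta(x)\le(\log N)^{-1/4}$. By Markov's inequality, all queries made on $Y_0$ are regular with probability $1-o(1)$.

For an independent $g\sim\mathcal N(0,I_N)$, define
$$Y_1(x)=Y_0(x)+\sqrt\theta\,\langle g,z(x)\rangle\,\mathbf 1_{x\notin X}.$$

**Lemma 3.** With probability $1-o(1)$, $\|(\operatorname{sign}Y_1)^{\le1}\|>3\sqrt\varepsilon$.

*Proof.* Draw $x,x'\sim\mathcal B_p$ independently. By (4), a union bound over $X$ and the law of large numbers, the following hold with probability $1-o(1)$:

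- The two points are distinct and lie outside $X$.
- Both $u(x)$ and $u(x')$ lie in $\mathcal C_\beta$, so $z=u$ at both points.
- Both vectors have squared norm $s+o(1)$, and their inner product is $o(1)$.

For such a point $x$, the vector of covariances between $Y(x)$ and $Y|_X$ has norm at most $\sqrt{|X|}\,N^{-J/4}$. The covariance matrix of $Y|_X$ dominates $I$. Conditioning therefore changes the mean of $Y(x)$ by at most $|X|N^{1-J/4}\le1/N$, and changes the covariances at $x,x'$ by $o(1)$.

Let $h(x)=\langle g,u(x)\rangle$. The pairs $(Y_1(x),h(x))$ and $(Y_1(x'),h(x'))$ thus converge in law to independent copies of a centered Gaussian pair. Its variances are $v=1+\xi(s)+\theta s\le2$ and $s$, and its covariance is $s\sqrt\theta$. For this pair, the expectation of the sign of the first coordinate times the second is
$$\mu=s\sqrt{2\theta/(\pi v)}\ge s\sqrt{\theta/\pi}.$$

The fourth moments of $h(x)$ are bounded, which gives uniform integrability. So the first two moments of $\langle\operatorname{sign}Y_1,h\rangle_{\mathcal B_p}$ tend to $\mu$ and $\mu^2$, and this inner product tends to $\mu$ in probability.

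Finally, $h$ is affine and $\|h\|^2=s|g|^2/N\to s$ in probability. Cauchy–Schwarz gives, with probability $1-o(1)$,
$$\|(\operatorname{sign}Y_1)^{\le1}\|\ge\sqrt{\theta s/\pi}-o(1)=7\sqrt{\varepsilon/\pi}-o(1)>3\sqrt\varepsilon.\qquad∎$$

### C.2 Supporting Lemma: The Information Matrix

**Lemma 4.** Take at most $m$ distinct regular points $x_t\notin X$. Let $Z$ have rows $z(x_t)$, let $\Sigma$ be the covariance matrix of $(Y_0(x_t))_t$, and put $A=Z^\top\Sigma^{-1}Z$. For large $N$,
$$\operatorname{tr}A\le m,\qquad\|A\|_F\le F:=C_1m/\Lambda^2 .$$

*Proof.* We have $\Sigma=I+\boldsymbol\Psi Q\boldsymbol\Psi^\top\succeq I$, where $\boldsymbol\Psi$ has rows $\Psi(x_t)$. This gives the trace bound.

The ridge regression identity reads $y^\top\Sigma^{-1}y=\min_H(|y-\boldsymbol\Psi H|^2+H^\top Q^{-1}H)$. Hence, for all vectors $v$ and $H$,
$$v^\top Av\le\sum_t\big(\langle v,z(x_t)\rangle-\langle H,\Psi(x_t)\rangle\big)^2+|H|^2+\sum_{x\in X}\langle H,\Psi(x)\rangle^2.\tag{6}$$

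Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $A$. Fix $d$ with $\lambda_d\ge1$, so that $d\le m$. Let $e_1,\dots,e_d$ be corresponding orthonormal eigenvectors, and let $\Pi$ be the projection onto their span.

*The eigenvectors avoid $X$.* Write $e_a=Z^\top b$ with $b=\Sigma^{-1}Ze_a/\lambda_a$. Since $\Sigma^{-2}\preceq\Sigma^{-1}$, we have $|b|^2\le1/\lambda_a\le1$. Thus $\|b\|_1\le\sqrt m$, and $e_a\in\sqrt m\,\mathcal C_\beta$. By (5), regularity and the definition of $\mathcal C_\beta$,
$$\langle e_a,u(x_t)-z(x_t)\rangle=o(1),\qquad|\Pi u(x)|\le mN^{-1/4}\quad(x\in X).\tag{7}$$

*Interactions imitate them.* Put $\nu_*=\ln m/(2J\ln(15d))$, and suppose first that $\nu_*\ge1$. Let $\nu$ be the largest odd integer not exceeding $\nu_*$. Then $\nu\ge\nu_*/3$, $(15d)^{\nu J}\le\sqrt m$ and $\nu J\le m$.

Take $\psi$ and its coefficients $b_j$ from Lemma 2, and regard $\Pi$ as a 2-tensor of norm $\sqrt d$. For odd $j\in[J,\nu J]$, let the degree-$j$ component of $H_a$ be
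$$2^{j/2}\,b_j\;e_a\otimes\Pi^{\otimes(j-1)/2}.$$
Let its other components be zero. With $u=u(x)$, this gives
$$\langle H_a,\Psi(x)\rangle=\langle e_a,u\rangle\sum_jb_j|\Pi u|^{j-1}.$$
Consequently,
$$\sum_{a\le d}\big(\langle e_a,u\rangle-\langle H_a,\Psi(x)\rangle\big)^2=\psi(|\Pi u|)^2\le9/\nu^2,$$
$$\sum_{a\le d}|H_a|^2=\sum_j2^jb_j^2d^{(j+1)/2}\le9(15d)^{\nu J}\le9\sqrt m.$$

Apply (6) to each pair $(e_a,H_a)$ and add. By (7), replacing $z(x_t)$ with $u(x_t)$ costs $o(1)$. Also by (7), the sum over $X$ is at most $|X|N^{-J/2}$ times a factor independent of $N$, and is therefore $o(1)$. We obtain
$$d\lambda_d\le\sum_{a\le d}\lambda_a\le\frac{81m}{\nu_*^2}+10\sqrt m\le\frac{C_2m}{\nu_*^2},$$
where the last step uses $\nu_*\le\ln m$. If $\nu_*<1$, the final bound follows from $\operatorname{tr}A\le m$.

*Summing the eigenvalues.* Since $J\le20k$ and $\ln m\ge L/2$, every eigenvalue $\lambda_d\ge1$ satisfies
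$$\lambda_d\le C_3\,m\,(k/L)^2\,\frac{\ln^2(15d)}d.$$
The last factor is square-summable in $d$. Eigenvalues below $1$ contribute at most $\operatorname{tr}A\le m$ to $\|A\|_F^2$, and $\sqrt m=O(m/L^2)$. So $\|A\|_F=O(m(k/L)^2)$ with an absolute constant.

We also have $\|A\|_F\le m$. The lemma follows because $\min(1,k/L)\le2/\Lambda$. ∎

### C.3 Supporting Lemma: Adaptive Gaussian Sums

The next proof uses the dyadic decomposition familiar from the Rademacher–Menshov inequality.

**Lemma 5.** Let $\zeta_1,\dots,\zeta_m$ be independent standard Gaussians, and let each vector $v_t$ be a function of $\zeta_1,\dots,\zeta_{t-1}$. Put $M=\sum_t\zeta_tv_t$ and $A=\sum_tv_tv_t^\top$. If $\operatorname{tr}A\le m$ and $\|A\|_F\le F$ always hold, then
$$\mathbb E(|M|^2-\operatorname{tr}A)^2\le C_4\,mF.$$

*Proof.* Generate $\zeta_t|v_t|$ by running a scalar Brownian motion $\mathsf B$ for a further time $|v_t|^2$. When $v_t=0$, draw $\zeta_t$ separately. Let $\omega_\sigma=v_t/|v_t|$ during step $t$, and let $\omega_\sigma=0$ after the last step.

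The process $\omega$ is predictable, with $|\omega|\le1$. Writing $M_\sigma=\int_0^\sigma\omega\,d\mathsf B$, we have $M=M_m$ and $A=\int_0^m\omega\omega^\top d\sigma$. Itô's formula and isometry give
$$\mathbb E(|M|^2-\operatorname{tr}A)^2=4\,\mathbb E\int_0^m\langle M_\sigma,\omega_\sigma\rangle^2d\sigma.\tag{8}$$

For $r\ge1$, divide $[0,m]$ into $2^r$ equal intervals. Let $D_i$ be the increment of $M_\sigma$ on the $i$th interval, and let $A_i$ be the integral of $\omega\omega^\top$ over it. We use two bounds.

- The $A_i$ are positive semidefinite and sum to $A$, so $\sum_i\|A_i\|_F^2\le F^2$.
- For a running increment $D$, the drift of $|D|^4$ is at most $6|D|^2$. Hence $\mathbb E|D_i|^4\le3(m2^{-r})^2$.

The binary expansion of $\sigma/m$ gives $M_\sigma=\sum_{r\ge1}D^{(r)}(\sigma)$. Here $D^{(r)}(\sigma)$ is either zero or the increment over the level-$r$ interval just before the one containing $\sigma$. By Cauchy–Schwarz,
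$$\mathbb E\int_0^m\langle D^{(r)}(\sigma),\omega_\sigma\rangle^2d\sigma\le\mathbb E\sum_i|D_i|^2\|A_{i+1}\|_F\le\sqrt3\;2^{-r/2}\,mF.$$
The square roots of these bounds are summable over $r$. The triangle inequality in $L^2$ therefore bounds (8) by $C_4mF$. ∎

### C.4 Proof of Proposition 1

Fix the Verifier's coins, and let $P_0,P_1$ be the laws of its answer vector $y$ on $Y_0,Y_1$. The vector $y$ determines all query points. The density of $P_0$ or $P_1$ at $y$ is the corresponding joint Gaussian density at those points.

At those points, the two Gaussians have a common mean $\bar y$, and covariances $\Sigma$ and $\Sigma+\theta ZZ^\top$. Put $M=Z^\top\Sigma^{-1}(y-\bar y)$. The Woodbury identity gives
$$\ln\frac{dP_1}{dP_0}=\frac\theta2M^\top(I+\theta A)^{-1}M-\frac12\ln\det(I+\theta A).$$
Since $(I+\theta A)^{-1}\succeq I-\theta A$ and $\ln\det(I+\theta A)\le\theta\operatorname{tr}A$,
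$$\Big(1-\frac{dP_1}{dP_0}\Big)_+\le\frac\theta2\,\big||M|^2-\operatorname{tr}A\big|+\frac{\theta^2}2M^\top AM.\tag{9}$$
The $P_0$-expectation of the left side is the total variation distance.

Let $\Sigma=\Gamma\Gamma^\top$ be the lower triangular Cholesky factorization. Put $\zeta=\Gamma^{-1}(y-\bar y)$, and let $v_t$ be the rows of $\Gamma^{-1}Z$. Under $P_0$, the $\zeta_t$ are independent standard Gaussians, and $v_t$ is determined by the earlier ones. Moreover, $M=\sum_t\zeta_tv_t$. For each $n$, the sum $\sum_{t\le n}v_tv_t^\top$ is the information matrix of the first $n$ queries.

Replace $v_t$ by zero from the first irregular query onward. By Section C.1, this changes $(M,A)$ with probability $o(1)$, averaged over the coins. By Lemma 4, the modified $A$ always satisfies $\operatorname{tr}A\le m$ and $\|A\|_F\le F$.

**Case 1: parallel queries.** Here $A$ is fixed and $M\sim\mathcal N(0,A)$. So $\operatorname{Var}|M|^2\le2F^2$ and $\mathbb E\,M^\top AM\le F^2$. The right side of (9) has expectation at most $\theta F+\theta^2F^2$. Our choice of $m$ gives $\theta F\le49C_1c/s$.

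**Case 2: adaptive queries.** Here $\mathbb E\,M^\top AM\le F\,\mathbb E|M|^2\le mF$. By Lemma 5, the right side of (9) has expectation at most $\theta\sqrt{C_4mF}+\theta^2mF$. Our choice of $m$ gives $\theta\sqrt{mF}\le49\sqrt{C_1}\,c/s$.

In both cases, for small $c$, the acceptance probabilities on $Y_0$ and $Y_1$ differ by at most $1/10+o(1)$. By Lemma 3 and soundness, the probability on $Y_1$ is at most $1/3+o(1)$. The probability on $Y_0$ is therefore below $1/2$ for large $N$. ∎

### C.5 Proof of Parts (b), (c) and (d)

Let $f=\operatorname{sign}Y$, with $Y$ unconditioned. For $x\ne x'$, the Gaussian arcsine formula gives $|\mathbb E_Yf(x)f(x')|\le|\langle u(x),u(x')\rangle|^J$. By (4), and since $\Pr[x=x']$ is exponentially small,
$$\mathbb E\|f^{\le1}\|^2=\mathbb E_{x,x'}\Big[\Big(1+\sum_i\phi_i(x)\phi_i(x')\Big)\,\mathbb E_Yf(x)f(x')\Big]=O_{p,k}(N^{1-J/2})=o(1).$$
A union bound also gives $\max_x|Y(x)|\le N$ with probability $1-o(1)$.

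Let $\ell=N^{k+1}$. There are fewer than $2^{\ell+1}$ proofs. By completeness, there are therefore a single proof $\pi$ and an event $\mathcal E$, depending only on $Y$, with the following properties:

- $\Pr[\mathcal E]\ge2^{-\ell-2}$.
- On $\mathcal E$, we have $\max_x|Y(x)|\le N$, and $\pi$ is accepted with probability at least $2/3$.

Run the Verifier $R=100\ell$ times on the same $Y$ and $\pi$, with independent coins. Call a run *successful* if it accepts and all values of $Y$ queried in earlier runs lie in $[-N,N]$. On $\mathcal E$, at least $0.6R$ runs succeed with probability at least $1/2$. Overall, this happens with probability at least $2^{-\ell-3}$.

On the other hand, condition on the coins and real-valued answers of all earlier runs. Then $Y$ is the process (1) conditioned on its values at no more than $Rm\le N^{k+2}$ points. By Proposition 1, the next run succeeds with conditional probability at most $1/2$. The Azuma–Hoeffding inequality bounds the probability of at least $0.6R$ successes by
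$$e^{-R/50}=e^{-2\ell}<2^{-\ell-3}.$$
This contradiction proves (b) and (c).

For (d), take $m=\lfloor c/\varepsilon\rfloor$ and the largest allowed $\ell$. Repeat the argument with $Y=W$ and $z=u$, regarding every point as regular. Now $\Sigma=I$, so the bound $\|A\|_F\le\operatorname{tr}A\le m$ replaces Lemma 4, with $F=m$.

Conditioning on $X$ no longer affects other points, so Lemma 3 needs only $\mathcal B_p(X)=o(1)$. This holds because $|X|\le100\ell m$ gives $\mathcal B_p(X)\le100m/N$. Case 2 of Section C.4 and the repetition argument then apply unchanged. ∎
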